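# FORCE learning without chaos suppression in large discrete-time random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network can be taught to generate a signal by adjusting a linear readout that is fed back into it. FORCE, the standard algorithm of this kind, is widely believed to succeed only if the feedback suppresses the chaos of the network. We prove that this is not necessary when the number of units tends to infinity before the training time. We study two networks with unit time step: the Gaussian tanh network, and a spherical version of the model of Fournier and Urbani, which must contain a linear term if the target is not constant. For every nonzero periodic target that leaves the network chaotic, and for small enough regularization, FORCE converges and the error over any fixed horizon after training tends to zero. The network remains chaotic. In two cases the error vanishes uniformly over all later times: constant targets in the whole chaotic phase of the spherical network, and weak pulse trains of any period in the tanh network at every gain above one. We also exhibit targets for which FORCE converges to an unstable orbit. Finally, for a class of networks that includes softplus networks with gain below $\sqrt2$, we prove convergence in time average for every time step in $(0,1]$, every regularization and every finite sum of sinusoids.

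## I. Introduction

Neural circuits produce regular behavior out of irregular activity. The simplest model of such activity is a randomly connected network, which is chaotic when its couplings are strong [1]. To make it perform a task, one can add a readout unit, feed its output back, and adjust the readout weights [2]. Sussillo and Abbott found numerically that an online least squares rule, called FORCE, does this very effectively [3].

The usual account of this success has two stages. First the feedback entrains the network, as a strong periodic input would [4]. Then the readout is fitted to the resulting periodic activity. Theories of trained networks have accordingly concentrated on the entrained state [5, 6], or on the transition to it during learning [7], and the loss of entrainment has been proposed as an algorithm-independent bound on performance [8]. Recent rigorous results on closed-loop reservoirs concern linear or contracting dynamics [9, 10].

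It is known that a chaotic network still carries a decodable response to its input [11, 12]. Mastrogiuseppe and Ostojic also pointed out that a readout designed by hand can hold a constant output over a chaotic bulk, but noted that standard training typically fails to converge there [6].

Fournier and Urbani [13] asked how FORCE behaves in the thermodynamic limit, and derived its dynamical mean field theory (DMFT) for a Gaussian polynomial force field. They integrated these equations numerically. For a constant target they argued that learning stops at the gain $g_c$ where the target ceases to suppress chaos.

In this work we solve the long-time problem on the chaotic side of this boundary, for discrete-time networks of infinite size. We obtain three results.

1. In the tanh network with unit time step, FORCE with small regularization learns every nonzero periodic target that leaves the network chaotic, over any fixed horizon after training (Theorem 1). This includes arbitrarily large gains. The same holds for a unit-step spherical version of the model of [13], with a linear term if the target is not constant.
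2. The target is retained for all later times if it is a constant in the chaotic spherical network, or a weak pulse train in the tanh network with gain above one. Certain weak pulse trains in the spherical network are instead learned as unstable orbits (Theorem 2). For constants in the spherical network, at vanishing regularization, $g_c$ separates exponential convergence from convergence as one over the training time (Proposition 1).
3. Suppose that the activation is a nonzero linear function plus an even function, is nonzero at the origin, and keeps the activity bounded. Then FORCE converges in time average for any time step in $(0,1]$, any regularization and any finite sum of sinusoids (Theorem 3).

The mechanism is the following. A large random network contains a delay line, so FORCE competes with the readout that copies the output of one period earlier. Chaos supplies a new direction of phase space at every step. This keeps the gain of the learning rule from decaying, and forces the errors to be square summable.

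Several ingredients come from earlier work. Our energy inequality is a form of the passivity argument for output-error identification [14, 15]. Delay lines in random networks appear in [16], the open-loop approach to stability in [5], and a regularizing effect of chaos on regression without feedback in [17]. To our knowledge, convergence of FORCE in the chaotic phase had not been established. Our theorems do not cover the tanh network with time step below one, nor the confined model integrated in [13].

Sec. II defines the networks. Sec. III describes their chaotic phase under periodic driving. Sec. IV contains the results on FORCE, and Sec. V lists open problems.

## II. High-dimensional chaotic systems with feedback

### A. The rate network and the spherical network

For vectors in $\mathbb R^N$ we write $\langle x,x'\rangle=x\cdot x'/N$, and $\|\cdot\|$ for the associated norm. The feedback vector $u$ and all couplings $J$ have independent standard Gaussian entries. The initial state $x_0$ is independent of them and has independent centered Gaussian entries of variance $q_0>0$. The gain is $g>0$ and the scalar input is $z_t$.

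The *rate network* is the Euler scheme for the model of [1], with step $h\in(0,1]$ and a Lipschitz activation $\phi$:

$$x_{t+1}=(1-h)x_t+h\,[\,g\,\xi(r_t)+z_tu\,],\qquad r_t=\phi(x_t),\qquad \xi(r)=Jr/\sqrt N. \tag{1}$$

The *tanh network* is the case $h=1$, $\phi=\tanh$.

The *spherical network* uses the multibody field of [13] and restores the spherical constraint at every step:

$$x_{t+1}=g\,\xi(r_t)+z_tu,\qquad r_t=\frac{x_t}{\|x_t\|},\qquad \xi_i(r)=\sum_{k\ge1}\sqrt{\frac{\pi_k}{N^k}}\sum_{j_1,\dots,j_k}J_i^{j_1\dots j_k}r_{j_1}\cdots r_{j_k}. \tag{2}$$

Here $\Xi(c)=\sum_k\pi_kc^k$ is a polynomial with $\pi_k\ge0$, $\Xi(1)=1$ and $\pi_1<1$. For the rate network we set $\Xi(c)=c$, so that $\pi_1=1$. In both cases $\xi_i$ has covariance $\Xi(\langle r,r'\rangle)$.

### B. The infinite system

It is convenient to write the DMFT as a recursion in a Hilbert space. Let $\mathcal G$ be a separable infinite-dimensional Hilbert space of centered jointly Gaussian variables. Let $\mathcal H$ be the space of their square-integrable functions, with $\langle X,X'\rangle=\mathbb E XX'$.

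Choose orthogonal $u,x_0\in\mathcal G$ with variances $1$ and $q_0$. Choose a linear isometry $W$ from $\bigoplus_{k\ge1}\mathcal H^{\otimes k}$ into the part of $\mathcal G$ orthogonal to $u$ and $x_0$. Put

$$\xi(r)=W\Big(\bigoplus_k\sqrt{\pi_k}\,r^{\otimes k}\Big),\qquad\text{so that}\qquad\langle\xi(r),\xi(r')\rangle=\Xi(\langle r,r'\rangle).$$

With this $\xi$, Eqs. (1) and (2) define $x_t\in\mathcal G$ and $r_t\in\mathcal H$. Lemma 3 shows that this is the limit $N\to\infty$, training included. All other statements concern this infinite system.

We use the notation

$$q_t=\|x_t\|^2,\qquad D_t=\operatorname{dist}\big(r_t,\operatorname{span}\{r_s:s<t\}\big)^2,\qquad e_k=W^{k-1}u\quad(k\ge1).$$

The $e_k$ are orthonormal, because $u$ is orthogonal to the range of $W$. The letter $Z$ denotes an independent standard Gaussian variable. The constants $K<\infty$ and $\theta<1$ do not depend on time and may change from line to line.

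## III. Chaos under periodic driving

In this section the network is the tanh network or the spherical one. We need four functions:

| | tanh | spherical |
|---|---|---|
| $F(q)$ | $g^2\,\mathbb E\tanh^2(\sqrt qZ)$ | $g^2$ |
| $a(q)$ | $\mathbb E\tanh'(\sqrt qZ)$ | $q^{-1/2}$ |
| $\chi(q)$ | $g^2\,\mathbb E\tanh'(\sqrt qZ)^2$ | $g^2\,\Xi'(1)/q$ |
| $\Gamma(c;q,q')$ | $\mathbb E\tanh X\tanh X'$ | $c/\sqrt{qq'}$ |

Here $(X,X')$ is centered Gaussian with variances $q,q'$ and covariance $c$. Two trajectories with inputs $z$ and $z'$ satisfy

$$q_{t+1}=F(q_t)+z_t^2, \tag{3}$$

$$\langle r_{t+1},r'_{s+1}\rangle=\Gamma\big(g^2\,\Xi(\langle r_t,r'_s\rangle)+z_tz'_s;\ q_{t+1},q'_{s+1}\big). \tag{4}$$

### A. The coherent part of the activity

We now isolate the part $y_t$ of $r_t$ that is determined by the input. For the spherical network, let

$$y_0=0,\qquad y_{t+1}=\frac{g\,\xi(y_t)+z_tu}{\sqrt{g^2+z_t^2}}. \tag{5}$$

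For the tanh network, let

$$m_0=0,\qquad y_t=\Psi(m_t,q_t),\qquad m_{t+1}=gWy_t+z_tu, \tag{6}$$

where, for $m\in\mathcal G$ with $\|m\|^2<q$,

$$\Psi(m,q)=\mathbb E_Z\tanh\Big(m+\sqrt{q-\|m\|^2}\,Z\Big)=\sum_{k\ \mathrm{odd}}\frac{\mathbb E\tanh^{(k)}(\sqrt qZ)}{k!}\,{:}m^k{:}\,.$$

The last expression is the expansion in Wick powers. Its $k$-th term has norm at most $(\|m\|^2/q)^{k/2}$, and differentiation only adds factors polynomial in $k$. Hence $\Psi$ is smooth.

In both networks, the overlaps of the $y$'s obey the same recursion (4) as those of the $r$'s. Put $v_t=\|r_t\|^2-\|y_t\|^2$. Then $v_0>0$ and

$$v_{t+1}=v_t\,\chi(q_{t+1},v_t), \tag{7}$$

where $\chi(q,v)$ equals

$$g^2\int_0^1\partial_c\Gamma(q-g^2v\tau;q,q)\,d\tau\quad\text{(tanh)},\qquad \frac{g^2}{q}\int_0^1\Xi'(1-v\tau)\,d\tau\quad\text{(spherical)}.$$

For tanh we have $\partial_c\Gamma=\mathbb E\tanh'X\tanh'X'$. In both cases $\chi(q,v)$ is therefore continuous and positive, and $\chi(q,0)=\chi(q)$. Thus $v_t>0$. In particular (6) is well defined, since $q_{t+1}-\|m_{t+1}\|^2=g^2v_t$.

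**Lemma 1.** *For every input sequence,*

$$\langle r_t,r_s\rangle=\langle y_t,y_s\rangle+v_t\,\delta_{ts},\qquad D_t\ge v_t, \tag{8}$$

$$\langle e_k,r_t\rangle=\langle e_k,y_t\rangle=(g\sqrt{\pi_1})^{k-1}\,z_{t-k}\prod_{i=0}^{k-1}a(q_{t-i})\qquad(t\ge k). \tag{9}$$

*The overlaps in (9) vanish for $t<k$.*

*Proof.* Both $\langle r_t,r_s\rangle$ and $\langle y_t,y_s\rangle$ vanish for $s=0<t$, and both obey (4). So they agree whenever $t\neq s$. It follows that

$$\Big\|r_t-\sum_{s<t}b_sr_s\Big\|^2=\Big\|y_t-\sum_{s<t}b_sy_s\Big\|^2+v_t+\sum_{s<t}b_s^2v_s\ge v_t.$$

Next, $\langle e_k,r_t\rangle=a(q_t)\langle e_k,x_t\rangle$, by Gaussian integration by parts in the tanh case. Moreover $\langle e_k,x_0\rangle=0$, $\langle e_1,x_{t+1}\rangle=z_t$ and $\langle e_{k+1},x_{t+1}\rangle=g\sqrt{\pi_1}\langle e_k,r_t\rangle$. Iterating gives (9) for $r_t$. The same relations give it for $y_t$. ∎

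### B. The chaotic phase

Let $f\not\equiv0$ have integer period $p$, and suppose that $|z_t-f_t|\le\|f\|_\infty/2$ for all $t$. Then $z_t^2\ge\|f\|_\infty^2/4$ at least once per period. Since $F$ is bounded, positive and nondecreasing, $q_t$ stays in a fixed compact subinterval of $(0,\infty)$.

On this interval $0\le qF'(q)/F(q)\le\theta<1$. For tanh this holds because $qF'(q)=g^2\,\mathbb E[X\tanh X\tanh'X]$ and $x\tanh'x<\tanh x$ for $x>0$. Two such inputs therefore satisfy

$$|\log q_{t+1}-\log q'_{t+1}|\le\theta\,|\log q_t-\log q'_t|+K|z_t-z'_t|. \tag{10}$$

In particular, for $z=f$ the variance converges to a $p$-periodic sequence $q_t^*$. Define

$$\lambda=\frac1{2p}\sum_{t=1}^p\log\chi(q_t^*). \tag{11}$$

By (4), $2v_t$ is the squared distance between two copies of the network with the same input and independent initial conditions. So by (7), $\lambda$ is the usual mean-field Lyapunov exponent of the driven network [18, 19]. The target suppresses chaos if $\lambda<0$. We call $\lambda>0$ the *chaotic phase*.

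Every target is in the chaotic phase at large $g$. For tanh, $q_t^*\le g^2+\|f\|_\infty^2$ gives $\chi(q_t^*)\ge g/K$. For the spherical network, $\chi(q_t^*)\to\Xi'(1)>1$. For a constant target $A>0$, the chaotic phase of the spherical network is

$$g>g_c=A\big/\sqrt{\Xi'(1)-1}.$$

This is the counterpart of the threshold computed in [13].

**Lemma 2.** *Suppose that $\lambda>0$. There are $\delta,v_{\min}>0$ and $K$ such that every input with $\sup_t|z_t-f_t|\le\delta$ satisfies, for all $t$,*

$$v_t\ge v_{\min},\qquad\sum_{s\le t}(q_s-q_s^*)^2\le K\Big(1+\sum_{s<t}(z_s-f_s)^2\Big).$$

*Proof.* The second bound follows from (10) and Young's convolution inequality.

By compactness, the factors in (7) lie in a fixed interval $[\chi_-,\chi_+]$ with $0<\chi_-\le1\le\chi_+$. By (10), continuity and $\lambda>0$, we can choose $\delta$, $v_*$ and $t_0$ so that after time $t_0$ any product of $p$ consecutive factors is at least one, provided the corresponding $v$'s are at most $v_*$.

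Let $t\ge t_0$. If $v_t\le v_*\chi_+^{-p}$, then $v_{t+p}\ge v_t$. Otherwise $v_{t+p}\ge v_*(\chi_-/\chi_+)^p$. Since $v_t\ge v_0\chi_-^t$ for $t<t_0+p$, the lower bound follows by induction. ∎

## IV. FORCE training

### A. The algorithm and its dynamical mean field theory

We use the recursive least squares rule of [3], normalized as FORCE-II in [13]. Fix $\alpha>0$, start from $w_{-1}=0$ and $P_{-1}=\alpha^{-1}I$, and set

$$\mathcal P_t=\langle r_t,P_{t-1}r_t\rangle,\qquad P_t=P_{t-1}-\frac{P_{t-1}r_t\otimes P_{t-1}r_t}{1+\mathcal P_t},$$

$$w_t=w_{t-1}-\big(\langle w_{t-1},r_t\rangle-f_t\big)P_tr_t,\qquad z_t=\langle w_t,r_t\rangle. \tag{12}$$

Here $(x\otimes x)x'=\langle x,x'\rangle x$. The network receives its own output $z_t$. The parameter of [3] is $N\alpha$ in this normalization, so the regime recommended there corresponds to small $\alpha$.

The training error is $\epsilon_t=z_t-f_t$. If training is halted at time $T$, the network continues with the frozen readout $w_T$. We call its state $r_t^T$ and its output $z_t^T=\langle w_T,r_t^T\rangle$. The error over $n$ steps after training is

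$$\mathcal E(T,n)=\max_{T<t\le T+n}|z_t^T-f_t|.$$

By the Sherman–Morrison formula, $P_t^{-1}=\alpha I+\sum_{s\le t}r_s\otimes r_s$, and $w_t$ minimizes

$$L_t(w)=\alpha\|w\|^2+\sum_{s\le t}(\langle w,r_s\rangle-f_s)^2.$$

Equivalently, with $C$ the Gram matrix of $r_0,\dots,r_t$,

$$w_t=\sum_{s\le t}b_sr_s,\qquad(\alpha I+C)\,b=(f_s)_{s\le t}. \tag{13}$$

**Lemma 3.** *Fix $\alpha$, $T$ and $n$, and consider either (1) or (2). As $N\to\infty$, the overlaps of the states and the outputs up to time $T+n$ converge in probability to those of the infinite system.*

*Proof.* We use Gaussian conditioning, as in [20]. Write $\xi_i(r)=J_i\cdot\Phi(r)$, where the $J_i$ are independent standard Gaussian vectors and $\Phi(r)\cdot\Phi(r')=\Xi(\langle r,r'\rangle)$. Apply Gram–Schmidt to $\Phi(r_0),\Phi(r_1),\dots$, choosing any new orthogonal direction at a degenerate step. This gives orthonormal vectors $o_0,o_1,\dots$.

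Each $o_t$ is a function of $u$, $x_0$ and the vectors $G_s=(J_i\cdot o_s)_{i\le N}$ with $s<t$. Hence the $G_t$ are independent standard Gaussian vectors, independent of $(u,x_0)$. Moreover $\xi(r_t)=\sum_{s\le t}S_{ts}G_s$, where $(SS^{\mathsf T})_{ts}=\Xi(\langle r_t,r_s\rangle)$. The empirical law of the $N$ rows of $(u,x_0,G_0,\dots,G_{T+n})$ converges to a product Gaussian law in quadratic Wasserstein distance.

Assume that the overlaps converge up to time $t$. By (13), so do the outputs. The matrix $S$ is then bounded in probability and $SS^{\mathsf T}$ converges. So the empirical law of $(x_0,\dots,x_{t+1})$ converges in the same distance to the Gaussian law of the infinite system. Since $\phi$ is Lipschitz, and since the limiting norms are positive in the spherical case, the overlaps converge up to time $t+1$. ∎

### B. An energy inequality

**Lemma 4.** *Let $w_*\in\mathcal H$ and $\rho_s=\langle w_*,r_s\rangle-f_s$. For $t'>t$,*

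$$\alpha\|w_t-w_*\|^2+\sum_{s\le t}(1+\mathcal P_s)\epsilon_s^2\le\alpha\|w_*\|^2+\sum_{s\le t}\rho_s^2, \tag{14}$$

$$\alpha\|w_{t'}-w_t\|^2\le\sum_{t<s\le t'}(1+\mathcal P_s)\epsilon_s^2,\qquad \frac{D_t}{\alpha}\le\mathcal P_t\le\frac{\|r_t\|^2}{\alpha}. \tag{15}$$

*If $r_t$ and $w_t$ are bounded, then, with $K$ depending on $\alpha$,*

$$\mathcal E(T,n)^2\le K^n\sum_{j=1}^n\epsilon_{T+j}^2. \tag{16}$$

*Proof.* We have $L_t(w)=L_t(w_t)+\langle w-w_t,P_t^{-1}(w-w_t)\rangle$. Minimizing $L_{t-1}(w)+(\langle w,r_t\rangle-f_t)^2$ gives $w_t-w_{t-1}=-\epsilon_tP_{t-1}r_t$. Hence

$$L_t(w_t)-L_{t-1}(w_{t-1})=(1+\mathcal P_t)\epsilon_t^2.$$

Since $P_t^{-1}\ge\alpha I$, evaluating $L_t$ at $w_*$ gives (14). The first part of (15) follows in the same way from $L_{t'}(w_{t'})\ge L_t(w_{t'})$. The second part holds because $0\le P_{t-1}\le\alpha^{-1}I$, and $P_{t-1}=\alpha^{-1}I$ on the orthogonal complement of the past states.

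For (16), compare the frozen run with the run in which training continues. Their states agree at time $T+1$, and

$$|z_t^T-z_t|\le\|w_T\|\,\|r_t^T-r_t\|+\|w_T-w_t\|\,\|r_t\|.$$

The last term is controlled by (15). One step of the dynamics is Lipschitz in $(x,z)$ for (1), and in $(r,z)$ with $\|r\|=1$ for (2). Iterating $n$ times gives (16). ∎

### C. Learning a periodic function

**Theorem 1.** *Consider the tanh or the spherical network, and a target $f\not\equiv0$ of period $p$ with $\lambda>0$. For the spherical network with $p\ge2$, assume that $\pi_1>0$. There are $\alpha_0>0$ and $K$ such that, for $0<\alpha\le\alpha_0$:*

1. *$\sum_t\epsilon_t^2\le K\alpha$, and $w_t$ converges in norm.*
2. *$\sum_T\mathcal E(T,n)^2<\infty$ for every $n$. In particular $\mathcal E(T,n)\to0$ as $T\to\infty$.*
3. *The network remains chaotic: $\inf_tv_t>0$, and $q_t-q_t^*\to0$, so its mean-field Lyapunov exponent is still $\lambda$.*

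By (8), the third statement implies that the states visited at any two distinct times are a fixed distance apart. The activity never becomes periodic, although the output does.

*Proof.* Take

$$w_*=\frac{e_p}{(g\sqrt{\pi_1})^{p-1}\prod_{i=1}^pa(q_i^*)}.$$

The product of $a(q_i^*)$ over $p$ consecutive times does not depend on where it starts. By (9), for $t\ge p$,

$$\rho_t=z_{t-p}\prod_{i=0}^{p-1}\frac{a(q_{t-i})}{a(q^*_{t-i})}-f_{t-p}.$$

Thus $w_*$ copies the output of one period earlier, up to fluctuations of the variance.

Suppose that $|\epsilon_s|\le\delta$ for all $s<t$, with $\delta$ from Lemma 2. The states up to time $t$ depend only on these inputs, so that lemma applies to them. With Lemma 1 and (15), it gives

$$\mathcal P_s\ge\frac{v_{\min}}\alpha\quad(s\le t),\qquad\sum_{s\le t}\rho_s^2\le K_1\Big(1+\sum_{s<t}\epsilon_s^2\Big), \tag{17}$$

where $K_1$ does not depend on $\alpha$. By (14),

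$$\Big(\frac{v_{\min}}{\alpha}-K_1\Big)\sum_{s\le t}\epsilon_s^2\le\alpha\|w_*\|^2+K_1.$$

For small $\alpha$ this gives $\sum_{s\le t}\epsilon_s^2\le K\alpha\le\delta^2$. In particular $|\epsilon_t|\le\delta$, so the bound holds for all $t$ by induction.

Since $\|r_t\|\le1$, Eq. (15) shows that $w_t$ is a Cauchy sequence. The second statement follows from (16), and the third from Lemma 2. ∎

### D. Retaining a constant function or a pulse train

We now ask whether the frozen network keeps the target for all time. Let $b$ be given by (13) at time $T$, and put $\omega_T=\sum_{s\le T}b_sy_s$. By (8), $\omega_T$ minimizes

$$\|\omega\|^2+\sum_{s\le T}\frac{(\langle\omega,y_s\rangle-f_s)^2}{\alpha+v_s}. \tag{18}$$

So chaos adds $v_s$ to the regularization.

Let $\sigma_t=y_t$ for the spherical network, and $\sigma_t=(m_t,q_t)$ for the tanh network. Write (5), or (3) and (6), as $\sigma_{t+1}=\mathcal F(\sigma_t,z_t)$. Applying (8) to the frozen run shows that for $t>T$ its output is generated by the closed system

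$$\sigma_{t+1}=\mathcal F(\sigma_t,z_t),\qquad z_t=\langle\omega,y_t\rangle, \tag{19}$$

with $\omega=\omega_T$.

A *pulse train* is a target with $f_t=A>0$ when $p$ divides $t$, and $f_t=0$ otherwise. For $p=1$ it is a constant.

**Theorem 2.** *Let $f$ be a pulse train, in one of the following cases.*

- *(a) The tanh network, with any $g>1$, any $p\ge1$, and $A$ small enough, depending on $g,p,q_0$.*
- *(b) The spherical network, with $p=1$, any $A>0$ and any $g>g_c$.*
- *(c) The spherical network, with $p\ge2$, $\pi_2>\pi_1>0$, and $A/g$ small enough.*

*Then $\lambda>0$. For all small enough $\alpha>0$, $\omega_T$ converges to a limit $\omega^\alpha$, and $\sigma_t$ converges during training to a periodic orbit of (19) with $\omega=\omega^\alpha$ whose output is exactly $f$.*

*In cases (a) and (b) this orbit is exponentially stable,*

$$\lim_{T\to\infty}\ \sup_{n\ge1}\mathcal E(T,n)=0,$$

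*and for large $T$ the frozen network has $\inf_tv_t>0$. In case (c) the orbit is linearly unstable.*

*Proof.* We first argue under the following property, which is checked in Steps 3 and 4.

> **(O)** Under the input $z=f$, $\sigma_t$ converges to a $p$-periodic orbit $\bar\sigma_t$ with $Y_\infty:=\bar y_0\ne0$. The derivative of the period map at $\bar\sigma_0$ has spectral radius below one.

We call the run with $z=f$ the *clamped run*. We assign it the value $\alpha=0$ and define its readouts by (18).

**Step 1: the limiting readout.** As long as $z_s=0$ for all $s\not\equiv0\pmod p$, Eq. (4) shows that states at times in different residue classes are orthogonal. The system (13) is then block diagonal, so $b_s=0$ for $s\not\equiv0$. By induction, $z_s=0$ for all $s\not\equiv0$ throughout training.

Thus only $Y_n=y_{np}$, for $n\le M=\lfloor T/p\rfloor$, matter in (18). Their weights $\ell_n=1/(\alpha+v_{np})$ are bounded above and below. Put

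$$\Sigma=\sum_{n\le M}\ell_n,\qquad\bar Y=\frac1\Sigma\sum_{n\le M}\ell_nY_n,\qquad B_M=I+\sum_{n\le M}\ell_n(Y_n-\bar Y)^{\otimes2}.$$

The normal equation is $(B_M+\Sigma\,\bar Y^{\otimes2})\,\omega_T=A\Sigma\,\bar Y$. Its solution is

$$\omega_T=\frac{A\,B_M^{-1}\bar Y}{\Sigma^{-1}+\langle\bar Y,B_M^{-1}\bar Y\rangle}.$$

By (O), the period map is a contraction near $\bar\sigma_0$ in an equivalent norm. It is also smooth in the inputs, and the clamped run enters this neighborhood in finite time. Since $\sum_t\epsilon_t^2\le K\alpha$, the FORCE run differs from the clamped run by $O(\sqrt\alpha)$ in $\ell^2$.

In particular $Y_n-Y_\infty$ is square summable, which implies $\|\bar Y-Y_\infty\|=o(M^{-1/2})$. Since

$$B_M=I+\sum_{n\le M}\ell_n(Y_n-Y_\infty)^{\otimes2}-\Sigma\,(\bar Y-Y_\infty)^{\otimes2},$$

we obtain

$$\omega_T\to\omega^\alpha=\frac{A\,B^{-1}Y_\infty}{\langle Y_\infty,B^{-1}Y_\infty\rangle},\qquad B=I+\sum_{n\ge0}\ell_n(Y_n-Y_\infty)^{\otimes2}. \tag{20}$$

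This formula and the orthogonality of the residue classes give $\langle\omega^\alpha,\bar y_t\rangle=f_t$ for all $t$. So $\bar\sigma_t$ is an orbit of (19). The $\ell^2$ estimate also shows that $\omega^\alpha\to\omega^0$ as $\alpha\to0$. From now on, $Y_n$ refers to the clamped run.

**Step 2: a stability criterion.** Let $\kappa(t,s)=\partial\langle\omega^0,y_t\rangle/\partial z_s$ be the open-loop response along the periodic orbit. By (O), it decays exponentially in $t-s$. We claim that it vanishes unless $s\equiv t\pmod p$.

The vector $\omega^0$ lies in the closed span of the $Y_n$. The overlap $\langle Y_n,y_t\rangle$ is obtained by iterating (4) from the value zero, with the input pairs $(f_i,z_{i+t-np})$ for $0\le i<np$.

- If $t\equiv0$, an input $z_s$ with $s\not\equiv0$ enters only through $z_s^2$. It has no effect at first order.
- If $t\not\equiv0$, all unperturbed iterates vanish. Since $\Gamma(0;q,q')=0$, the variances have no effect at first order. Only the products $f_iz_{i+t-np}$ with $i\equiv0$ contribute.

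This proves the claim. Define

$$\mathcal K_j(\zeta)=\sum_{k\ge1}\kappa(j,j-kp)\,\zeta^k,\qquad 0\le j<p.$$

The derivative of the period map of (19) at $(\omega^0,\bar\sigma_0)$ is a finite-rank perturbation of the one in (O). Its spectrum in $|\Lambda|\ge1$ therefore consists of isolated eigenvalues.

An eigenvector extends to a solution of the linearized equations on $\mathbb Z$ with $\delta\sigma_{t+p}=\Lambda\,\delta\sigma_t$. This solution is bounded in the past, so by (O) it is the open-loop response to its own output. Hence $\delta z\not\equiv0$ and $\delta z_t=\sum_s\kappa(t,s)\,\delta z_s$. Conversely, any such $\delta z$ with $\delta z_{t+p}=\Lambda\,\delta z_t$ produces an eigenvector. So the eigenvalues with $|\Lambda|\ge1$ are exactly the solutions of

$$\mathcal K_j(1/\Lambda)=1\quad\text{for some }j. \tag{21}$$

If (21) has a solution with $|\Lambda|>1$, this isolated eigenvalue persists for small $\alpha$, and the orbit is unstable.

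If (21) has no solution with $|\Lambda|\ge1$, the spectral radius is below one, also for small $\alpha>0$. In an equivalent norm, the period map of (19) is then a uniform contraction near $\bar\sigma_0$ for all $\omega$ near $\omega^\alpha$. For large $T$, the frozen run satisfies

$$\sup_{t>T}\|\sigma_t-\bar\sigma_t\|\le K\big(\|\omega_T-\omega^\alpha\|+\|\sigma_{T+1}-\bar\sigma_{T+1}\|\big),$$

and the right side tends to zero. The output and $v_t$ are continuous functions of $(\omega,\sigma_t)$, and $v_t\ge v_{\min}$ on the orbit. This gives all the conclusions claimed in (a) and (b). It remains to check (O) and to decide (21).

**Step 3: the tanh network.** For $g>1$ the map $F$ has a unique positive fixed point $q_*$, and $0<F'(q_*)<1$. Bessel's inequality and the Gaussian Poincaré inequality are both strict for $\tanh$. Together with $F(q_*)=q_*$, they give

$$\gamma:=g\,a(q_*)<1<\chi(q_*).$$

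Hence $\lambda>0$ for small $A$.

Since $q_t\ge\min(q_0,q_*)$, Eq. (10) holds uniformly for small $A$. Also $\Psi(m,q)=a(q)m+O(\|m\|^3)$, so after a fixed time (6) is a contraction in $m$ near zero. This proves (O). It also gives, uniformly for small $A$,

$$\|m_t\|\le KA,\qquad\|Y_n-Y_\infty\|\le KA\theta^n,\qquad\ell_n\le K. \tag{22}$$

By the implicit function theorem and symmetry, $Y_\infty$ is a smooth odd function of $A$. Write $Y_\infty=AU+A^3V+O(A^5)$.

Let $\Pi$ be the projection on the closed span of the $e_k$, and put $\Theta=g^p\prod_{i=1}^pa(q_i^*)$. By (9),

$$\Pi Y_\infty=\frac Ag\sum_{k\ge1}\Theta^ke_{kp}. \tag{23}$$

The complementary projection obeys $\|\Pi^\perp y_{t+1}\|\le g\,a(q_{t+1})\|\Pi^\perp y_t\|+KA^3$. So $\|\Pi^\perp y_t\|\le KA^3$ for all $t$, and $U=g^{-1}\sum_k\gamma^{kp}e_{kp}$. By (20) and (22), $\omega^0=U/\|U\|^2+O(A^2)$.

We now show that $\mathcal K_j(1)<1$ for every $j$.

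For $j=0$, perturbing all pulses equally amounts to changing $A$. Since $\langle\omega^0,Y_\infty\rangle=A$,

$$\mathcal K_0(1)-1=\Big\langle\omega^0,\frac{dY_\infty}{dA}-\frac{Y_\infty}A\Big\rangle=2A^2\frac{\langle U,V\rangle}{\|U\|^2}+O(A^4).$$

By (23), $\langle U,V\rangle$ has the sign of $d\Theta/d(A^2)$ at $A=0$. This is negative, because $dq_i^*/d(A^2)>0$ and

$$a'(q)=\frac{\mathbb E[Z\tanh''(\sqrt qZ)]}{2\sqrt q}<0.$$

For $j\ne0$, linearize (4) at zero overlap, using $\partial_c\Gamma(0;q,q')=a(q)a(q')$. Comparison with (9) gives $\kappa(j,j-kp)=g^{-1}\Theta^k\langle\omega^0,e_{kp}\rangle$. By (23),

$$\mathcal K_j(1)=\frac{\langle\omega^0,\Pi Y_\infty\rangle}A=1-\frac{\langle\omega^0,\Pi^\perp Y_\infty\rangle}A.$$

The definition of $B$ and (22) give

$$\Pi^\perp B^{-1}Y_\infty=\Pi^\perp Y_\infty-\sum_n\ell_n\langle Y_n-Y_\infty,B^{-1}Y_\infty\rangle\,\Pi^\perp(Y_n-Y_\infty)=\Pi^\perp Y_\infty+O(A^5).$$

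On the other hand, $\|\Pi^\perp Y_\infty\|\ge A^3/K$. Indeed, the cubic term of $\Psi$ is $\tfrac13a'(q)\,{:}m^3{:}$. It is orthogonal to $\mathcal G$ and to the other terms, and $\|\bar m_0\|\ge A/K$. Hence $\langle\omega^0,\Pi^\perp Y_\infty\rangle>0$, and $\mathcal K_j(1)<1$.

At $A=0$ we have $\partial y_t/\partial z_{t-k}=g^{-1}\gamma^ke_k$. The responses decay exponentially, uniformly for small $A$. Therefore, uniformly on a disc of radius larger than one,

$$1-\mathcal K_j(\zeta)\longrightarrow\frac{1-\zeta}{1-\gamma^{2p}\zeta}\qquad(A\to0).$$

By Hurwitz's theorem, $1-\mathcal K_j$ has exactly one zero in this disc for small $A$. The zero is real and close to $1$, where $\mathcal K_j'>0$. Since $\mathcal K_j(1)<1$, it lies to the right of $1$. So (21) has no solution with $|\Lambda|\ge1$, which proves (a).

**Step 4: the spherical network.** Put $\nu=A^2/g^2$. By (4), one period of the clamped dynamics acts on overlaps through

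$$\psi(c)=\Xi^{\circ(p-1)}\Big(\frac{\nu+\Xi(c)}{1+\nu}\Big).$$

This polynomial has nonnegative coefficients and is strictly convex on $[0,1]$. It satisfies $\psi(0)>0$, $\psi(1)=1$ and $\psi'(1)=\Xi'(1)^p/(1+\nu)=e^{2p\lambda}$. The last quantity exceeds one in cases (b) and (c).

Hence $c_n=\psi^{\circ n}(0)$ increases geometrically fast to a fixed point $c_\infty\in(0,1)$ with $\psi'(c_\infty)<1$. Since $\langle Y_n,Y_l\rangle=c_{\min(n,l)}$, the $Y_n$ converge to some $Y_\infty\neq0$. The derivative of $n$ periods at $Y_\infty$ has squared norm at most $(\psi^{\circ n})'(c_\infty)+(\psi^{\circ n})''(c_\infty)$, as one sees by differentiating the overlap once in each argument. By the chain rule this is $O(\psi'(c_\infty)^n)$, which proves (O).

We next show that $\omega^0$ is a positive combination of the $Y_n$. Write $\omega_T=\sum_{n\le M}b_nY_n$, where

$$\sum_{l\le M}c_{\min(n,l)}\,b_l+(1-c_n)\,b_n=A,\qquad 0\le n\le M. \tag{24}$$

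Put $d_n=(1-c_n)b_n$, $S_n=\sum_{l=n}^Mb_l$ and $\Delta_n=c_n-c_{n-1}>0$. Subtracting consecutive equations gives

$$d_0=A,\qquad d_{n-1}-d_n=\Delta_nS_n. \tag{25}$$

By backward induction all the $d_n$ have the sign of $d_M$, so they are all positive. Equation (24) for $n=1$ reads $b_1+c_1S_2=A$, while (25) gives $\Delta_2S_2\le d_1\le b_1$. Therefore

$$1/K\le b_1\le S_1\le A/c_1. \tag{26}$$

Along a subsequence, the measures $\sum_{n\ge1}b_n\delta_n$ converge weakly on the compact set $\{1,2,\dots,\infty\}$. Hence

$$\omega^0=\sum_{1\le n\le\infty}\beta_nY_n,\qquad\beta_n\ge0,\qquad\beta_1>0,\qquad\sum_n\beta_nc_n=A.$$

The right side of (4) is increasing in the overlap $c\in[0,1]$. At $z=z'=A$, its derivative in $z'$, including the dependence of $q'$ on $z'$, equals

$$\frac{g^2A\,(1-\Xi(c))}{(g^2+A^2)^2}\ge0.$$

So $\mathcal K_0$ has nonnegative coefficients.

The overlap after $n$ periods is symmetric in the amplitudes of the two runs. Its derivative in one amplitude is therefore $\tfrac12\,dc_n/dA$. It follows that

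$$\mathcal K_0(1)=\sum_n\frac{\beta_nc_n}A\,\eta_n,\qquad\eta_n=\frac{d\log c_n}{d\log\nu}. \tag{27}$$

Here $\eta_\infty=\lim_n\eta_n$, which exists because $Y_n\to Y_\infty$ and the responses are summable. So $\mathcal K_0(1)$ is an average of the $\eta_n$.

Put $c=c_{n-1}$ and $\tilde c=(\nu+\Xi(c))/(1+\nu)$. Let $E_n$ be the value of $d\log\Xi^{\circ(p-1)}(x)/d\log x$ at $x=\tilde c$. Differentiating the recursion gives

$$\eta_n=\frac{E_n}{1+\nu}\Big[1+\frac{c\,\Xi'(c)\,\eta_{n-1}-\Xi(c)}{\tilde c}\Big], \tag{28}$$

where the bracket equals one for $n=1$.

In case (b), $E_n=1$ and $\tilde c=c_n$, so $\eta_1<1$. The fixed point equation gives

$$\nu=\frac{c_\infty-\Xi(c_\infty)}{1-c_\infty}=\sum_{k\ge2}\pi_k\big(c_\infty+\dots+c_\infty^{k-1}\big)\ge\sum_k(k-1)\pi_kc_\infty^{k-1}.$$

Consequently $c\,\Xi'(c)-\Xi(c)=\sum_k(k-1)\pi_kc^k\le\nu c_n$. By (28) and induction, $\eta_n\le1$ for all $n$. Since $\beta_1>0$, we get $|\mathcal K_0(\zeta)|\le\mathcal K_0(1)<1$ for $|\zeta|\le1$. This proves (b).

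In case (c), the function $x\,\Xi'(x)/\Xi(x)$ is increasing and at least one, and $\tilde c\ge\nu/(1+\nu)$. Since $p\ge2$, we have $E_n\ge1+(\pi_2/\pi_1)\nu-K\nu^2$, uniformly in $n$. If $\eta_{n-1}\ge1$, the bracket in (28) is at least one. As $\pi_2>\pi_1$, induction gives $\eta_n\ge1+\nu/K$ for all $n$ when $\nu$ is small. So $\mathcal K_0(1)>1$, while $\mathcal K_0(0)=0$. Equation (21) then has a solution $\Lambda>1$, which proves (c). ∎

In case (c), Theorem 1 still applies and the training errors are square summable. The gain $\mathcal P_t$ never decays, so the learning rule holds the network on an orbit that is unstable for the limiting readout. Convergence during training therefore does not certify stability.

The same calculation identifies what changes at $g_c$.

**Proposition 1.** *Consider the spherical network with a constant target $A>0$, and let $\mathcal E_0(T)=\lim_{\alpha\downarrow0}\mathcal E(T,1)$. For $T\ge2$,*

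$$\mathcal E_0(T)\le Ke^{2\lambda T}\quad\text{if }g<g_c,\qquad\qquad\frac1{KT}\le\mathcal E_0(T)\le\frac KT\quad\text{if }g>g_c.$$

*Proof.* By (8) the Gram matrix is invertible. So at fixed $T$, induction on $t$ in (13) shows that the FORCE run tends to the clamped run as $\alpha\downarrow0$. Equations (24)–(26) hold on both sides of $g_c$, with $M=T$. The first frozen output is $\sum_lb_lc_l=A-d_T$, so $\mathcal E_0(T)=d_T$.

If $g<g_c$, convexity gives $1-c_T\le\psi'(1)^T=e^{2\lambda T}$, and $d_T\le(1-c_T)A/c_1$.

If $g>g_c$, the monotonicity of $d_n$ gives $Td_T\le S_1\le A/c_1$. Conversely, (25) gives, for $n\ge1$,

$$(1-c_\infty)S_n\le\sum_{l=n}^Td_l\le Td_T+\sum_{l>n}l\Delta_lS_l.$$

Since $\sum_ll\Delta_l<\infty$, the discrete Gronwall inequality, run backwards, yields $S_1\le KTd_T$. The lower bound now follows from (26). ∎

### E. Generalization to an arbitrary time step

The unit step and the smallness of $\alpha$ were used above to control the factors $a(q_t)$ in (9). For some activations these factors are constant, and both restrictions can be removed.

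**Theorem 3.** *Consider the rate network with any $h\in(0,1]$. Let $\phi(x)=\phi_1x+\phi_{\rm e}(x)$, where $\phi_1\ne0$ and $\phi_{\rm e}$ is even and Lipschitz with $\phi_{\rm e}(0)\ne0$. Assume that*

$$g^2\limsup_{q\to\infty}\ q^{-1}\,\mathbb E\,\phi(\sqrt qZ)^2<1. \tag{29}$$

*Let $f$ be a finite sum of sinusoids with arbitrary frequencies, and let $\alpha>0$ be arbitrary. Then $w_t$ is bounded and, for every $n$,*

$$\sum_t\frac{\epsilon_t^2}{t+1}<\infty,\qquad\sum_T\frac{\mathcal E(T,n)^2}{T+1}<\infty.$$

*Suppose in addition that $\phi_{\rm e}(x)=\phi_0\cos x$, $q_0\ge1$ and $hg|\phi_0|\ge3$. Then $D_t\ge\phi_0^2/6$ for every input sequence, so no feedback can entrain the network. In this case $w_t$ converges, and both sums are finite without their denominators.*

By Kronecker's lemma, the first part implies that both squared errors vanish in time average. For the softplus function $\log(1+e^x)=x/2+\log(2\cosh(x/2))$, condition (29) reads $g<\sqrt2$. For bounded $\phi_{\rm e}$ it reads $g|\phi_1|<1$, whatever the size of $\phi_{\rm e}$.

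We first construct a substitute for the delay by one period. Let $R(\zeta)=h\zeta/(1-(1-h)\zeta)$.

**Lemma 5.** *Let $\{\zeta_1,\dots,\zeta_l\}$ be a subset of the unit circle that is closed under conjugation. There is a real polynomial $G$ with $G(0)=0$, $G(R(\zeta_j))=1$ for all $j$, and $|G(R(\zeta))|\le1$ for $|\zeta|\le1$.*

*Proof.* Put

$$H(\zeta)=\frac1l\sum_j\frac{\zeta_j+\zeta}{\zeta_j-\zeta},\qquad \mathsf B=\frac{H-1}{H+1},\qquad G_1=\frac{\mathsf B(1+\mathsf B)}2.$$

Then $\mathsf B$ is a finite Blaschke product with real coefficients and $\mathsf B(0)=0$. The zeros of $1-\mathsf B$ are the $\zeta_j$, and they are simple. On the unit circle $|G_1|^2=1-|1-\mathsf B|^2/4$. Hence, on that circle,

$$|G_1|\le1-|Q\circ R|/K,\qquad\text{where}\quad Q(X)=X\prod_j\big(X-R(\zeta_j)\big)^2.$$

The Möbius map $R$ sends the closed unit disc onto a closed disc $\mathcal D$ with real center. By Hermite interpolation, $G_1\circ R^{-1}=G_0+QF_0$, where $G_0$ is a real polynomial and $F_0$ is analytic near $\mathcal D$. Replace $F_0$ by a Taylor polynomial at the center of $\mathcal D$, with error at most $1/K$ on $\mathcal D$. The resulting real polynomial $G$ has the required values, and $|G|\le1$ on $\partial\mathcal D$. The maximum principle concludes the proof. ∎

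*Proof of Theorem 3.* Since $\phi_{\rm e}$ is even, $\langle e_k,r_t\rangle=\phi_1\langle e_k,x_t\rangle$. Projecting (1) on the $e_k$ gives the identity of formal power series

$$\sum_t\langle e_k,r_t\rangle\zeta^t=\phi_1(g\phi_1)^{k-1}R(\zeta)^k\sum_tz_t\zeta^t.$$

Apply Lemma 5 to the points $e^{\pm i\Omega}$, where $\Omega$ runs over the frequencies of $f$. There is then a finite combination $w_*$ of the $e_k$ with $\langle w_*,r_t\rangle=(\mathsf Gz)_t$, where $\mathsf G$ is the filter with transfer function $G\circ R$.

This filter is strictly causal, its kernel decays exponentially, and its norm on $\ell^2$ is at most one. Moreover $\tau=\mathsf Gf-f$ decays exponentially, and $\rho=\mathsf G\epsilon+\tau$. Applying (14) with the zero readout gives $\epsilon_t^2\le K(t+1)$. The cross term between $\mathsf G\epsilon$ and $\tau$ is therefore summable, and

$$\sum_{s\le t}\rho_s^2\le K+\sum_{s<t}\epsilon_s^2.$$

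Inserting this in (14), the past errors cancel:

$$\alpha\|w_t-w_*\|^2+\epsilon_t^2+\sum_{s\le t}\mathcal P_s\epsilon_s^2\le K. \tag{30}$$

So $w_t$ and $z_t$ are bounded. By (29), $g\|r_t\|\le\theta\|x_t\|+K$, and (1) shows that $q_t$ is bounded.

The quantity $\|r_t\|^2=\phi_1^2q_t+\mathbb E\,\phi_{\rm e}(\sqrt{q_t}Z)^2$ is a continuous positive function of $q_t\ge0$. It is thus bounded above and below, and

$$\mathcal P_t\ge\frac{\|r_t\|^2}{\alpha+\sum_{s<t}\|r_s\|^2}\ge\frac1{K(t+1)}.$$

The first part now follows from (30) and (16).

For the second part, let $\iota_t$ be the variance of $x_t$ conditional on $u,x_0,\dots,x_{t-1}$. The vectors $u,x_0,\dots,x_t$ have the same span as $u,x_0,Wr_0,\dots,Wr_{t-1}$. Hence $\iota_0=q_0$ and $\iota_{t+1}=h^2g^2D_t$. Furthermore, $D_t$ is at least the mean conditional variance of $\phi(x_t)$, which equals

$$\phi_1^2\,\iota_t+\tfrac12\phi_0^2\big(1-e^{-\iota_t}\big)\big(1-e^{\iota_t-2q_t}\big).$$

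If $\iota_t\ge1$, then $q_t\ge\iota_t$ gives $D_t\ge\tfrac12\phi_0^2(1-e^{-1})^2\ge\phi_0^2/6$, and so $\iota_{t+1}\ge1$. By induction and (15), $\mathcal P_t\ge\phi_0^2/(6\alpha)$ for all $t$. Equation (30) now gives $\sum_t\epsilon_t^2<\infty$. The remaining claims follow from (15) and (16). ∎

## V. Conclusion and perspectives

In the infinite networks studied here, suppression of chaos is not a prerequisite for FORCE. The readout converges on the coherent part of the activity, while the chaotic part regularizes the regression and keeps the learning gain from decaying. For constant targets in the spherical network, crossing $g_c$ slows learning at vanishing regularization from an exponential to a power law. On a limited time window, such a change could be mistaken for failure.

Three questions remain open.

1. *Leaky networks with a variable gain.* The proof of Theorem 1 rests on the two estimates in (17). Establishing them for the tanh network with $h<1$, or for the confined model of [13], appears to require that the driven DMFT relaxes stably to a periodic variance. The driven steady states of the polynomial model have been studied in [21].

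2. *Finite size.* We let $N\to\infty$ at fixed training time and horizon. We do not determine how $N$ must grow with $T$, or how long a finite chaotic network retains its target. These scales are needed for a comparison with the failures observed numerically in [3, 8].

3. *Stability for general targets.* Theorem 2 shows that both stable and unstable orbits can be learned in the chaotic phase. Deciding between the two for an arbitrary periodic target requires an analysis of (19) without the decoupling of residue classes.

## References

[1] H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[2] H. Jaeger and H. Haas, Science **304**, 78 (2004).

[3] D. Sussillo and L. F. Abbott, Neuron **63**, 544 (2009).

[4] K. Rajan, L. F. Abbott and H. Sompolinsky, Phys. Rev. E **82**, 011903 (2010).

[5] A. Rivkind and O. Barak, Phys. Rev. Lett. **118**, 258101 (2017).

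[6] F. Mastrogiuseppe and S. Ostojic, Neural Comput. **31**, 1139 (2019).

[7] V. Vaidya, *Learning-induced dynamical transition in recurrent neural networks*, arXiv:2609.19288.

[8] D. Qian and I. Fiete, *Fundamental performance bounds on time-series generation using reservoir computing*, arXiv:2410.20393.

[9] D. Saqib and A. Padoan, *The internal model principle in reservoir computing*, arXiv:2610.08987.

[10] A. Bizyaeva, F. Castaños and J. A. Moreno, *A KKL observer perspective on reservoir computing*, arXiv:2610.04343.

[11] T. Toyoizumi and L. F. Abbott, Phys. Rev. E **84**, 051908 (2011).

[12] T. Lymburn et al., *Consistency in echo-state networks*, Chaos **29**, 023118 (2019).

[13] S. J. Fournier and P. Urbani, *Statistical physics of learning in high-dimensional chaotic systems*, arXiv:2306.01477.

[14] I. D. Landau, IEEE Trans. Autom. Control **21**, 194 (1976).

[15] L. Ljung, IEEE Trans. Autom. Control **22**, 539 (1977).

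[16] O. L. White, D. D. Lee and H. Sompolinsky, Phys. Rev. Lett. **92**, 148102 (2004).

[17] J. Bauer, C. Keup, J. Kadmon and M. Helias, *Discrete signaling mediates chaotic regularization in recurrent neural networks*, arXiv:2606.04426.

[18] L. Molgedey, J. Schuchhardt and H. G. Schuster, Phys. Rev. Lett. **69**, 3717 (1992).

[19] M. Massar and S. Massar, Phys. Rev. E **87**, 042809 (2013).

[20] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[21] S. J. Fournier and P. Urbani, arXiv:2511.09679.
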